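\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\td}{\tilde\delta}
\newcommand{\tg}{\tilde\gamma}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}
\title{The exact limit of risk estimation for large Gaussian\\ minimum-variance portfolios built from weighted samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately the realized variance of a minimum-variance portfolio can be estimated from the sample that produced it. The portfolio uses linear shrinkage and bounded deterministic sample weights. Returns are i.i.d.\ Gaussian with known mean and a well-conditioned covariance matrix, and the number of assets is proportional to the sample size $N$. Rubio, Mestre and Palomar gave a consistent estimator of this variance. We compute its mean squared error to order $1/N$ and prove that it is locally minimax if and only if the weights are asymptotically equal. Otherwise a closed-form correction strictly improves on it, and on the whole family of weighted averages of squared cross-validation residuals, whatever the covariance matrix. The errors of higher-order corrections decrease to a limit. Under an absolute continuity condition on the budget vector, we prove that this limit is the exact local minimax constant, over all estimators, when the eigenvectors are unknown. The gain over the existing estimators can be arbitrarily large.
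\end{abstract}

\section{Introduction}

\subsection{Background and research motivations}

A portfolio fitted to past returns looks safer in sample than it is, and the gap persists when the number of assets is comparable to the number of observations. Rubio, Mestre and Palomar \cite{RMP} quantified the gap for portfolios that combine shrinkage with sample weighting. They also built a generalized consistent estimator (GCE) of the realized variance. Their experiments identify the fluctuations of this estimator as the remaining difficulty, and they leave its improvement open.

The problem contains that of estimating the prediction error of weighted ridge regression, and much of the later work is phrased in those terms. Generalized cross-validation is uniformly consistent \cite{PWRT}, and estimators of this type have error of order $N^{-1/2}$ \cite{B}. Consistent corrections exist for correlated samples \cite{AZP} and for subsampling, including versions that use the observations left out of the fit \cite{BDKPT}. The fluctuations of realized performance around its deterministic equivalent are described in \cite{RMH}, and the variance of cross-validation in the proportional regime is studied in \cite{CV}. These works analyze particular estimators.

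Lower bounds with sharp constants are known for smooth functionals of a covariance matrix in dimension at most $N^a$, $a<1$ \cite{K}. In nonparametric smoothing, Hall and Johnstone \cite{HJ} showed that cross-validation can be inefficient for a target that depends on the sample. We know of no sharp lower bound for realized risk in the proportional regime.

\subsection{Contributions and structure of the work}

We first compute the error of a family of estimators that contains the GCE, the generalized form of leave-one-out cross-validation, and hold-out validation. We then show that with unequal weights no member of this family is efficient. The weights inject noise into the portfolio. This noise is observable, and part of its effect on the estimation error can be subtracted. Our main result is a lower bound showing, under condition (As3) below, that nothing more can be gained.

The correction compares the portfolio with an equally weighted one that has the same deterministic equivalent. This equivalence between weighting and regularization is known \cite{DP}; we use it at the scale of the fluctuations. The polynomial approximations in the correction are related to nonlinear shrinkage \cite{LP} and to optimal spectral filters \cite{LGH,SKD}.

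Section~\ref{sec:model} sets up the problem and Section~\ref{sec:main} states the results. Section~\ref{sec:num} evaluates them in an example and Section~\ref{sec:con} concludes. All proofs are in the appendices.

\section{Data model and problem formulation}\label{sec:model}

\subsection{Weighted shrinkage portfolios}

We observe $N$ independent centered Gaussian return vectors of dimension $M$. Choose coordinates in which the shrinkage target is the identity. Let $\Sigma$ be the covariance matrix in these coordinates, and let $u$ be the unit vector along the budget constraint. Let $Z$ be the $M\times N$ data matrix divided by $\sqrt N$, and put $S=ZZ^T$.\footnote{\textbf{Notation}: $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the spectral norm. For a square matrix of size $M$ or $N$, $\av{X}=N^{-1}\tr X$. We write $[X,Y]=XY-YX$. The letter $K$ denotes constants independent of $N$.} Given a diagonal matrix $T$ of weights and $\alpha>0$, define
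\[
Q=(ZTZ^T+\alpha I)^{-1},\qquad v=Qu,\qquad R=v^T\Sigma v .
\]
The minimum-variance portfolio is a known multiple of $v/(u^Tv)$. Its realized variance is therefore $R$ times an observed factor. Our target is $R$, which is $\hat\xi^{(4)}_M$ in \cite{RMP}.

Let $(\delta,\td)$ be the unique positive solution of
\begin{equation}\label{eq:fp}
\delta=\av{\Sigma(\td\Sigma+\alpha I)^{-1}},\qquad \td=\av{TD^{-1}},\qquad D=I+\delta T,
\end{equation}
and put $\gamma=\av{\Sigma^2(\td\Sigma+\alpha I)^{-2}}$ and $\tg=\av{T^2D^{-2}}$. Theorem 1 of \cite{RMP} states that, if $\Sigma,T,u$ are bounded and $M,N$ grow at the same rate, then almost surely
\begin{equation}\label{eq:ade}
u^TQu-u^T(\td\Sigma+\alpha I)^{-1}u\to0,\qquad R-r\to0,\qquad
r=\frac{u^T\Sigma(\td\Sigma+\alpha I)^{-2}u}{1-\gamma\tg}.
\end{equation}
As in \cite[Proposition 1]{RMP}, $\delta$ is estimated by the positive solution $\hat\delta$ of $\av{ZTZ^TQ}=\av{\hat\delta T(I+\hat\delta T)^{-1}}$.

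\subsection{Estimating the realized variance}

The entries of $e=DZ^Tv$ are the generalized leave-one-out residuals. A \emph{residual estimator} is
\[
\hat R_\Omega=e^T\Omega e,\qquad \Omega=\omega(T,\delta)/\av{\omega(T,\delta)},
\]
where $\omega$ is a fixed $C^1$ function and the denominator has a nonzero limit. The GCE of \cite[Theorem 2]{RMP} is the case $\omega(t,\delta)=t/(1+\delta t)^2$. The choice $\Omega=I$ gives generalized leave-one-out cross-validation. For weights in $\{0,1\}$, the choice $\omega=1-t$ gives hold-out validation.

Every estimator in this paper is computed with $\hat\delta$ in place of $\delta$, also inside $D$ and $\td=\av{TD^{-1}}$. It is truncated to $[0,N]$ and set to zero where undefined.

\section{Main results: improved estimators and the minimax bound}\label{sec:main}

We use the following hypotheses.
\begin{description}
\item[\textbf{(As1)}] The columns of $Z$ are i.i.d.\ $\mathcal N(0,\Sigma/N)$. The eigenvalues of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$. The weights are deterministic and lie in $[0,K]$, and $\alpha>0$ is fixed.
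\item[\textbf{(As2)}] $M/N\to c\in(0,\infty)$. The empirical law of the weights has a weak limit that is not concentrated at zero. The eigenvalue distribution $H_M$ of $\Sigma$ and its spectral measure $\nu_M$ at $u$ have weak limits $H$ and $\nu$.
\item[\textbf{(As3)}] $\nu$ is absolutely continuous with respect to $H$.
\end{description}
Condition (As3) is needed only for the sharp lower bound with unequal weights. It holds for eigenvectors in generic position, where $\nu=H$. It fails if $u$ loads on a few isolated eigenvalues.

Define
\[
\kappa=\frac{\gamma\td^2}{1-\gamma\td^2},\qquad
\chi=\frac{\gamma(\tg-\td^2)}{1-\gamma\td^2},\qquad
r_0=(1-\chi)r,\qquad \sigma=\frac{\chi r}{\kappa}.
\]
In asymptotic constants, deterministic quantities stand for their limits. Then $\kappa>0$ and $0\le\chi<1$. Moreover $\chi=0$ exactly when the limiting law of the weights is a point mass; we then call the weights asymptotically equal.

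\subsection{The error of residual estimators}

\begin{theorem}\label{th:res}
(\textit{Residual Estimators}) Under (As1) and (As2), $N\,\E(\hat R_\Omega-R)^2$ converges to
\[
V_\Omega=r^2\Big(2\av{\Omega^2}+\frac{4\gamma\av{\Omega TD^{-1}}^2}{1-\gamma\tg}\Big)\ \ge\ 2r^2\Big(1+\frac{2\kappa}{1+\chi}\Big).
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:upper}.\end{IEEEproof}

\subsection{Removing the noise due to the weights}

The constant weight $t_0=\td/(1-\delta\td)$ gives the same solution of \eqref{eq:fp} as $T$. Put
\begin{gather*}
Q_0=(t_0S+\alpha I)^{-1},\qquad v_0=Q_0u,\qquad e_0=(1+\delta t_0)Z^Tv_0,\qquad J=-t_0Q_0Z,\\
B=\delta t_0I+(1+\delta t_0)Z^TJ,\qquad \eta=(T/t_0-I)Z^Tv .
\end{gather*}
By \eqref{eq:ade}, $R_0=v_0^T\Sigma v_0$ tends to $r_0$. Thus $\chi$ is the share of the realized variance caused by the weights. The resolvent identity gives $v=v_0+J\eta$ and $e=e_0+B\eta$, so
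\begin{equation}\label{eq:dec}
|e|^2-R=(|e_0|^2-R_0)+2b^T\eta+\eta^TA\eta,\qquad b=Be_0-J^T\Sigma v_0,\quad A=B^2-J^T\Sigma J .
\end{equation}
The vector $b$ and the matrix $A$ are unknown. Their projections on the vectors $B^je_0$ and on the matrices $B^j$ can be estimated as follows.

Let $m_0=1$, $m_1=0$ and $m_j=\av{B^j}$ for $j\ge2$. Let $n_{-1}=0$ and $n_j=e_0^TB^je_0$ for $j\geq0$. Starting from $a_0=0$, define
\begin{equation}\label{eq:rec}
a_j=\sum_{i=0}^{j-1}(m_{i+2}-a_i)(m_{j-i}+m_{j-i+1}),\qquad
d_j=\sum_{i=0}^{j}(m_{i+2}-a_i)(n_{j-i-1}+n_{j-i}).
\end{equation}
For $k\ge1$, solve the two Hankel systems
\[
\sum_{i=0}^km_{i+j}x_i=a_j\quad(0\le j\le k),\qquad \sum_{i=0}^{k-1}n_{i+j}x_i'=d_j\quad(0\le j<k),
\]
and set
\[
\hat A_k=\sum_ix_iB^i,\qquad \hat b_k=\sum_ix_i'B^ie_0,\qquad
\hat R_k=|e|^2-2\hat b_k^T\eta-\eta^T\hat A_k\eta .
\]
The first of these estimators is simply
\[
\hat R_1=|e|^2-\av{B^2}\,\eta^T(e+e_0).
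\]
Let $p_k$ and $q_k$ be the limits in probability of $\sum_jx_j'd_j$ and $\sum_jx_ja_j$. They are constants, determined by the Mar\v cenko--Pastur integrals \eqref{eq:mom}.

\begin{theorem}\label{th:cor}
(\textit{Corrected Estimators}) Under (As1) and (As2), for each fixed $k\ge1$,
\[
N\,\E(\hat R_k-R)^2\to V_k=2r^2(1+2\kappa)-4\sigma p_k-2\sigma^2q_k .
\]
The sequence $V_k$ is nonincreasing, with limit $V_\infty\ge V_*:=2r_0^2(1+2\kappa)$. If $\Sigma$ is a multiple of $I$, then $V_2=V_*$. For every residual estimator,
\begin{equation}\label{eq:gap}
V_1=2r^2\big(1+\kappa+\kappa(1-\chi)^2\big)\ \le\ V_\Omega-2r^2\kappa\,\frac{\chi^2(1-\chi)}{1+\chi}.
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:upper}.\end{IEEEproof}

\subsection{The lower bound}

Fix a sequence of covariance matrices $\Sigma_*$. We consider the matrices that are close to $\Sigma_*$ up to a rotation preserving the budget constraint:
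\[
\cU_\varepsilon=\{U\Sigma'U^T:\ \|\Sigma'-\Sigma_*\|\le\varepsilon,\ U^TU=I,\ Uu=u\}.
\]
Such rotations do not change the error distribution of any estimator above. Put
\[
\mathcal M_N(\varepsilon)=\inf_{\tilde R}\ \sup_{\Sigma\in\cU_\varepsilon}N\,\E_\Sigma(\tilde R-v^T\Sigma v)^2 .
\]
The infimum is over all measurable functions of $Z$, which may depend on $\Sigma_*$ and $\varepsilon$.

\begin{theorem}\label{th:low}
(\textit{Exact Minimax Constant}) If (As1) and (As2) hold for $\Sigma_*$, then
\[
V_*\le\lim_{\varepsilon\downarrow0}\liminf_N\mathcal M_N(\varepsilon)\le\lim_{\varepsilon\downarrow0}\limsup_N\mathcal M_N(\varepsilon)\le V_\infty .
\]
If also (As3) holds, or if $\chi=0$, both limits equal $V_\infty$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:lower}.\end{IEEEproof}

\begin{corollary}
Under (As1) and (As2), the GCE is locally minimax in this sense if and only if the weights are asymptotically equal.
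\end{corollary}
\begin{IEEEproof}
The local worst-case error of the GCE tends to $V_\Omega$, by the first paragraph of Appendix~\ref{app:lower}. If $\chi=0$, then $\av{(\Omega-I)^2}\to0$ and $V_\Omega=2r^2(1+2\kappa)=V_*$. If $\chi>0$, then $V_\Omega>V_1\ge V_\infty$ by \eqref{eq:gap}.
\end{IEEEproof}

\begin{remark}
The proof splits the constant into two parts. The part $V_*$ is the error for the equally weighted portfolio $v_0$, and it remains when the rotation is revealed. The part $V_\infty-V_*$ comes from not knowing the eigenvectors.
\end{remark}

\section{Numerical illustration}\label{sec:num}

Take $\Sigma=I$. Give weight one to a fraction $p\in(c,1)$ of the observations and weight zero to the rest. Let $\alpha\downarrow0$ after $N\to\infty$. Then $\td\to p-c$, $\gamma\td^2\to c$ and $\gamma\tg\to c/p$, so
\[
\kappa\to\frac{c}{1-c},\qquad \chi\to\frac{c(1-p)}{p(1-c)},\qquad \frac{V_{\rm GCE}}{r^2}\to\frac{2(p+c)}{p(p-c)} .
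\]
The table lists the constants divided by $r^2$. The entries are values of the formulas above; no simulation is involved.
\begin{center}
\begin{tabular}{cc|ccccc}
$c$&$p$&GCE&$\Omega=I$&best $\Omega$&$\hat R_1$&$\hat R_2$ (minimax)\\\hline
$1/4$&$1/2$&12.00&4.00&3.00&2.96&1.48\\
$1/2$&$3/4$&13.33&8.00&5.00&4.89&2.67\\
$1/2$&$3/5$&36.67&14.00&4.40&4.22&0.67\\
$1/2$&$5/9$&68.40&22.00&4.22&4.08&0.24
\end{tabular}
\end{center}
As $p\downarrow c$, the constant of the GCE diverges and that of every residual estimator stays above $2$. The minimax constant $2(1-\chi)^2(1+2\kappa)$ tends to zero. The improvement over the whole family is therefore unbounded.

\section{Conclusions}\label{sec:con}

For Gaussian returns with known mean, the estimator of \cite{RMP} is locally minimax when the weights are asymptotically equal, and only then. For other weights it admits explicit improvements, and under (As3) these come arbitrarily close to the minimax constant. We have not determined the constant for unequal weights when (As3) fails, and we have not treated portfolios that use an estimated mean.

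\appendices
\section{Technical preliminaries}

\subsection{Conventions and limiting spectra}

We write $X=O(\epsilon_N)$ if the norm of $X$ is at most $K_p\epsilon_N$ in $L^p$ for every finite $p$. We write $X\approx Y$, or $X-Y=o(1)$, if the difference tends to zero in every such $L^p$.

Dividing $T$ and $\alpha$ by $t_0$ multiplies $R$ and its untruncated estimators by $t_0^2$. We therefore assume $t_0=1$ and let $\alpha$ be a convergent sequence. Then $\td=1/(1+\delta)$ and
\begin{equation}\label{eq:B}
I+B=(1+\delta)(I-Z^TQ_0Z)=\alpha(1+\delta)(Z^TZ+\alpha I)^{-1}.
\end{equation}
The matrix $\Theta=(T-I)D^{-1}=TD^{-1}/\td-I$ satisfies $\eta=\Theta e$, $\av\Theta=0$ and $\av{\Theta^2}=\chi/\kappa$.

The eigenvalue distribution of $Z^TZ$ converges to a law $\mu$. By \cite{SC}, its Stieltjes transform $s(z)$ extends continuously from the upper half-plane to $(0,\infty)$, where $\mu$ has density $\operatorname{Im}s/\pi$. For equal weights and $z=-\alpha$, one has $\td\to-zs(z)$. Hence, by \eqref{eq:ade}, the spectral measure of $S$ at $u$ converges to the law $\hat\nu$ with Stieltjes transform $-z^{-1}\int(1+s(z)x)^{-1}d\nu(x)$. Both $\mu$ and $\hat\nu$ have positive continuous densities on the nonempty open set $\mathcal B=\{\lambda>0:\operatorname{Im}s(\lambda)>0\}$. With $B(\lambda)=\alpha(1+\delta)/(\lambda+\alpha)-1$,
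\begin{equation}\label{eq:mom}
m_j\approx\int B(\lambda)^j\,d\mu,\qquad n_j\approx(1+\delta)^2\int\frac{\lambda B(\lambda)^j}{(\lambda+\alpha)^2}\,d\hat\nu .
\end{equation}
Since the supports are infinite, the limiting Hankel matrices are nonsingular. So $p_k$ and $q_k$ exist and depend continuously on $(H,\nu)$.

\subsection{Gaussian identities}

We use the method of \cite{HKLNP}, which combines integration by parts with concentration. A \emph{word} is a finite sum of products of $Z$, $Z^T$, bounded deterministic matrices, and bounded resolvents such as $Q$ and $Q_0$. A \emph{word vector} is a word applied to a bounded deterministic vector. Since $\|Z\|=O(1)$, the Gaussian Poincar\'e inequality in $L^p$ \cite{P} gives two estimates. An inner product of word vectors is within $O(N^{-1/2})$ of its mean, and the normalized trace of a word is within $O(N^{-1})$ of its mean.

For an $M\times N$ matrix function $X$ of $Z$, put
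\[
\cD X=\tr(Z^TX)-\frac1N\sum_{i,j,n}\Sigma_{ij}\frac{\partial X_{in}}{\partial Z_{jn}} .
\]
Write $dF[Y]$ for the derivative of $F$ in the direction $dZ=Y$. Integration by parts gives
\begin{equation}\label{eq:ibp}
\E[F\,\cD X]=N^{-1}\E\,dF[\Sigma X].
\end{equation}
The differential of a word consists of \emph{direct} terms $C\,dZ\,C'$ and \emph{transposed} terms $C\,dZ^TC'$. They contribute $\tr(\Sigma C)\tr C'$ and $\tr(C^T\Sigma C')$, respectively, to the triple sum. Since $\E\cD X=0$, we obtain the following.
\begin{itemize}
\item If $X$ is an outer product of two word vectors, then $\cD X=O(N^{-1/2})$, and transposed terms contribute $O(N^{-1})$ to it.
\item If $X$ is a word, then $\cD X/N=O(N^{-1})$, and transposed terms contribute $O(N^{-1})$ to it.
\end{itemize}

\begin{lemma}\label{lem:tr}
For bounded deterministic $F$ and bounded deterministic diagonal $W$,
\[
\av{FQ}=\av{F(\td\Sigma+\alpha I)^{-1}}+O(N^{-1}),\qquad \av{WZ^TQZ}=\delta\av{WD^{-1}}+O(N^{-1}).
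\]
The same holds for equal weights. In particular $\av B=O(N^{-1})$.
\end{lemma}
\begin{IEEEproof}
This is standard, and we include the argument for the rate. Let $x=\E\av{\Sigma Q}$ and $\tilde x=\av{T(I+xT)^{-1}}$. Taking $X=FQZW$ gives
\[
\av{Z^TFQZW}=\av{\Sigma FQ}\big(\av W-\av{WTZ^TQZ}\big)+O(N^{-1}).
\]
With $F=I$ and $W(I+xT)^{-1}$ in place of $W$, this is the second claim with $x$ for $\delta$. With $W=T$ it then reads $\av F=\av{(\tilde x\Sigma+\alpha I)FQ}+O(N^{-1})$, which is the first claim with $\tilde x$ for $\td$. In particular $\av{\Sigma(x\tilde x\Sigma+\alpha xI)^{-1}}=1+O(N^{-1})$. As a function of $x$, the left side equals $1$ at $\delta$. Its derivative is negative and bounded away from zero on compact subsets of $(0,\infty)$, because $x\tilde x$ increases with $x$. Hence $x=\delta+O(N^{-1})$.
\end{IEEEproof}

Let $f$ be a word vector with direct terms $C_l\,dZ\,c_l$, and let $W$ be as in the lemma. The transposed part of $de$ is $D(I-Z^TQZT)\,dZ^Tv$. Lemma~\ref{lem:tr} therefore gives
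\begin{equation}\label{eq:star}
\cD(fe^TW)=f^TZWe-\sum_l\av{\Sigma C_l}\,c_l^TWe-\av Wf^T\Sigma v+O(N^{-1}).
\end{equation}
The direct part of $dv$ is $-Q\,dZ\,TZ^Tv$, so
\begin{equation}\label{eq:res}
e^TWe-\av WR=\cD(ve^TW)+O(N^{-1})=O(N^{-1/2}).
\end{equation}
In particular $|e_0|^2\approx r_0$ and $|\eta|^2\approx\sigma$.

These estimates and \eqref{eq:ade} hold for every bounded sequence $u$, hence uniformly in $u$. We may thus let $u$ run through the columns of $\Sigma^{1/2}$, sum, and divide by $N$. We call this \emph{averaging over $u$}. It yields
\begin{equation}\label{eq:avg}
\av{\Sigma Q\Sigma Q}\approx\frac{\gamma}{1-\gamma\tg},\qquad
\av{\Sigma QZDWDZ^TQ}\approx\av W\av{\Sigma Q\Sigma Q},\qquad \av{J^T\Sigma J}\approx\kappa .
\end{equation}
The last relation follows from the first two for equal weights.

\begin{lemma}\label{lem:mom}
We have $\av A=O(N^{-1})$, $m_2\approx\kappa$, $\av{AB^j}\approx a_j$ and $b^TB^je_0\approx d_j$. Moreover
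\[
|b|^2\approx r_0\kappa(1+2\kappa),\qquad \av{A^2}\approx\kappa^2(1+2\kappa).
\]
\end{lemma}
\begin{IEEEproof}
Differentiation and \eqref{eq:B} give
\begin{align*}
dv_0&=-\td Q_0\,dZ\,e_0+J\,dZ^Tv_0,& de_0&=J^TdZ\,e_0+(I+B)\,dZ^Tv_0,\\
dJ&=-\td Q_0\,dZ\,(I+B)+J\,dZ^TJ,& dB&=J^TdZ\,(I+B)+(I+B)\,dZ^TJ .
\end{align*}
Also $Z^TJ+\delta\td(I+B)=B$. Let $y$ be a word vector with direct terms $C_l\,dZ\,c_l$, and let $F$ be an $N\times N$ word with direct terms $C_l\,dZ\,C_l'$. Apply \eqref{eq:star} for equal weights with $f=Jy$ and $W=I$, and evaluate $\cD(JFB)/N$. We obtain
\begin{equation}\label{eq:key}
b^Ty\approx\sum_l\av{\Sigma JC_l}\,c_l^Te_0,\qquad
\av{AF}=\sum_l\av{\Sigma JC_l}\av{C_l'B}+O(N^{-1}).
\end{equation}
The choice $F=I$ gives $\av A=O(N^{-1})$, so $m_2\approx\kappa$ by \eqref{eq:avg}. The choices $F=B^j$ and $y=B^je_0$ give the recursions \eqref{eq:rec}, because $\av{\Sigma JB^iJ^T}=m_{i+2}-\av{AB^i}$. In particular $\av{AB}\approx\kappa^2$ and $b^Te_0\approx\kappa|e_0|^2$.

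Put $Y=BJ^T+\td J^T\Sigma Q_0$. Then $b=-(1+\delta)Yu$ and $e_0=-(1+\delta)J^Tu$. Averaging the relation $b^Te_0\approx\kappa|e_0|^2$ over $u$ gives $\av{\Sigma JY}\approx\kappa^2$. The direct parts of $db$ and $dA$ are
\[
J^TdZ\,(e_0+b)+Y\,dZ\,e_0\qquad\text{and}\qquad J^TdZ\,(B+A)+Y\,dZ\,(I+B).
\]
So \eqref{eq:key} gives $|b|^2\approx\kappa(r_0+\kappa r_0)+\kappa^2r_0$ and $\av{A^2}\approx\kappa(\kappa+\kappa^2)+\kappa^3$.
\end{IEEEproof}

\subsection{Rotating the weights}

Let $\mathsf O$ be Haar distributed on $SO(N)$ and independent of everything else. Then $Z\mathsf O$ has the law of $Z$. For the scalars that concern us, replacing $Z$ by $Z\mathsf O$ is the same as keeping $Z$ and replacing $T$ by $\mathsf OT\mathsf O^T$. We adopt the second description, and write $\E_{\mathsf O}$ and $\Var_{\mathsf O}$ for integration over $\mathsf O$ alone.

Call a vector or matrix \emph{fixed} if it is $O(1)$ and does not depend on $\mathsf O$. Examples are $B$, $J$, $e_0$, $b$ and $A$. A function on $SO(N)$ whose gradient has Hilbert--Schmidt norm at most one is within $O(N^{-1/2})$ of its mean \cite{Me}. The two concentration estimates above therefore also hold around $\E_{\mathsf O}$.

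\begin{lemma}\label{lem:haar}
If $f$ is fixed, then $f^T\eta=O(N^{-1/2})$. Suppose also that $C$ is fixed and symmetric, with $\tr C=0$, $\av{BC}\approx0$ and $f^Te_0\approx0$. Then $F=2f^T\eta+\eta^TC\eta$ satisfies
\[
\E_{\mathsf O}F=O(N^{-1}),\qquad N\,\E_{\mathsf O}F^2\approx4\sigma|f|^2+2\sigma^2\av{C^2}.
\]
\end{lemma}
\begin{IEEEproof}
We have $(I-B\Theta)D=(1+\delta)(I+Z^TQ_0Z(T-I))$. By the resolvent identity, $L=(I-\Theta B)^{-1}$ exists and
\[
L^T=\td D\big(I-Z^TQZ(T-I)\big).
\]
Let $\Gamma=L\Theta=\Theta L^T$. Then $L=I+\Gamma B$, $\eta=\Gamma e_0$ and $e=L^Te_0$. Lemma~\ref{lem:tr} gives $\av L=1+O(N^{-1})$ and $\av\Gamma=O(N^{-1})$.

Along an antisymmetric generator $X$ we have $d\Theta=[X,\Theta]$, so $d\Gamma=LX\Gamma-\Gamma XL^T$. Suppose that vectors $y,z$ have differentials $\sum_lC_lXc_l$ and $\sum_lC_l'Xc_l'$. Consider the vector field $X_0=yz^T-zy^T$. Summing over the elementary generators gives
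\begin{equation}\label{eq:div}
N^{-1}\operatorname{div}X_0=\sum_l\av{C_l}\,c_l^Tz-\sum_l\av{C_l'}\,y^Tc_l'+O(N^{-1}).
\end{equation}
Invariance of Haar measure gives $\E_{\mathsf O}[G\operatorname{div}X_0]=-\E_{\mathsf O}\,dG[X_0]$ for smooth $G$.

We claim that, for fixed vectors $f,f'$ and fixed traceless matrices $C_i$,
\begin{equation}\label{eq:alt}
\E_{\mathsf O}\,f^T\Gamma C_1\Gamma\cdots C_{j-1}\Gamma f'=O(N^{-1}),\qquad j\ge1 .
\end{equation}
By concentration, the claim makes the bilinear form itself $O(N^{-1/2})$. Averaged over a basis, it makes the normalized trace of the product times any fixed matrix $O(N^{-1})$.

To prove it, use induction on $j$. Take $y=\Gamma f$ and $z=C_1\Gamma\cdots C_{j-1}\Gamma f'$, with $z=f'$ if $j=1$. The first sum in \eqref{eq:div} is $y^Tz+O(N^{-1})$. The traces in the second sum are $\av{C_1\Gamma\cdots C_i\Gamma}$ and $\av{C_1\Gamma\cdots C_i(I+\Gamma B)}$ with $i<j$. They are $O(N^{-1})$ by the induction hypothesis and $\tr C_1=0$. As the divergence has mean zero, \eqref{eq:alt} follows. The case $j=1$ proves the first assertion.

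Now take $y=\eta$ and $z=2f+C\eta$. The same computation gives $N^{-1}\operatorname{div}X_0=F+O(N^{-1})$. Hence $\E_{\mathsf O}F=O(N^{-1})$, $F=O(N^{-1/2})$ and $N\E_{\mathsf O}F^2\approx-\E_{\mathsf O}\,dF[X_0]$. Since $e=e_0+B\eta$, the hypotheses and \eqref{eq:alt} show that $z^T\eta$, $\eta^Te$ and $z^Te$ are $o(1)$. Thus $X_0e\approx0$ and $X_0\eta\approx-\sigma z$, so $d\eta[X_0]\approx-\sigma Lz$. Therefore
\[
-dF[X_0]\approx2\sigma(f+C\eta)^T(I+\Gamma B)(2f+C\eta).
\]
By \eqref{eq:alt} and $\av{BC}\approx0$, only two terms of the product survive. They are $2|f|^2$ and $\eta^TC^2\eta\approx\sigma\av{C^2}$.
\end{IEEEproof}

\section{Proofs of Theorems \ref{th:res} and \ref{th:cor}}\label{app:upper}

We first dispose of $\hat\delta$ and of the truncation. The function $x\mapsto\av{xT(I+xT)^{-1}}$ is increasing, with derivative bounded below near $\delta$. By Lemma~\ref{lem:tr}, its values at $\hat\delta$ and $\delta$ differ by $O(N^{-1})$. Hence, outside an event of probability $O(N^{-p})$ for every $p$, we have $\hat\delta-\delta=O(N^{-1})$ and $\|Z\|\le K$, and the Hankel matrices are close to their limits. There the estimators are bounded and Lipschitz in $\delta$. The exceptional event is negligible because of the truncation.

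We may therefore use the true $\delta$, omit the truncation, and set $\hat A_k=0$, $\hat b_k=0$ when the Hankel matrices are far from their limits. The GCE needs no truncation in the first place, since $\hat\delta\le\|Z\|^2/\alpha$ makes it $O(1)$.

\subsection{Residual estimators}

Let $\Phi=e^T\Omega e-R$ and $w=\av{\Omega TD^{-1}}$. By \eqref{eq:ibp} and \eqref{eq:res}, $N\E\Phi^2=\E\,d\Phi[\Sigma ve^T\Omega]+o(1)$. In this direction, \eqref{eq:res} gives
\[
dv\approx-Rf,\qquad f=QFv,\qquad F=w\Sigma+ZT\Omega DZ^T,
\]
and consequently
\[
d\Phi\approx2R^2\av{\Omega^2D}-2R\,f^T(ZD\Omega e-\Sigma v).
\]
The direct part of $df$ is $-Q\,dZ\,TZ^Tf+Q\,dZ\,T\Omega e-QFQ\,dZ\,TZ^Tv$. So \eqref{eq:star} and \eqref{eq:res} give
\[
f^T(ZD\Omega e-\Sigma v)\approx\delta R\av{T\Omega^2}-wR\av{\Sigma QFQ}.
\]
By \eqref{eq:avg}, $\av{\Sigma QFQ}\approx2w\gamma/(1-\gamma\tg)$. Substitution gives the formula for $V_\Omega$.

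For the inequality put $y=\av{\Omega\Theta}$, so that $V_\Omega/r^2=2\av{\Omega^2}+4\kappa(1+y)^2/(1-\chi)$. If $\chi>0$, Cauchy--Schwarz gives $\av{\Omega^2}\ge1+\kappa y^2/\chi$, and minimizing over $y$ gives $2+4\kappa/(1+\chi)$. Equality holds for a suitable $\Omega$ affine in $\Theta$. If $\chi=0$, then $y=0$ and $\av{\Omega^2}\ge1$.

\subsection{Corrected estimators}

Put $\Phi_0=|e_0|^2-R_0$, $f=b-\hat b_k$ and $C=A-\hat A_k$. By \eqref{eq:dec},
\[
\hat R_k-R=\Phi_0+2f^T\eta+\eta^TC\eta .
\]
Theorem~\ref{th:res} for equal weights gives $N\E\Phi_0^2\to V_*$. By Lemma~\ref{lem:mom}, $\hat b_k$ and $\hat A_k$ are, up to $o(1)$, the orthogonal projections of $b$ and $A$ on
\[
\mathcal V_k=\operatorname{span}\{B^je_0:j<k\}\qquad\text{and}\qquad\mathcal W_k=\operatorname{span}\{B^j:j\le k\}.
\]
Matrices carry the norm $\av{X^TX}^{1/2}$ here. Hence $f^Te_0\approx0$, $\av{BC}\approx0$, and
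\begin{equation}\label{eq:dist}
|f|^2\approx p_k':=r_0\kappa(1+2\kappa)-p_k,\qquad \av{C^2}\approx q_k':=\kappa^2(1+2\kappa)-q_k .
\end{equation}
Also $\av C=O(N^{-1})$, because $\av A$ and $\av B$ are $O(N^{-1})$ and $a_0=0$. So $C$ may be replaced by its traceless part. As $\Phi_0$ does not depend on $\mathsf O$, Lemma~\ref{lem:haar} shows that the cross term is negligible and that
\begin{equation}\label{eq:Vk}
N\E(\hat R_k-R)^2\to V_*+4\sigma p_k'+2\sigma^2q_k' .
\end{equation}
This equals $V_k$ because $r_0+\sigma\kappa=r$.

The squared distances $p_k'$ and $q_k'$ are nonnegative and nonincreasing in $k$. If $\Sigma$ is a multiple of $I$, then $b\in\mathcal V_2$ and $A\in\mathcal W_2$ by \eqref{eq:B}. Finally $p_1=\kappa^2r_0$ and $q_1=\kappa^3$, which gives $V_1$. The inequality in \eqref{eq:gap} follows from Theorem~\ref{th:res} and the identity $2/(1+\chi)-1-(1-\chi)^2=\chi^2(1-\chi)/(1+\chi)$.

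\section{Proof of Theorem \ref{th:low}}\label{app:lower}

For the upper bound, take a sequence in $\cU_\varepsilon$ that nearly maximizes the error of $\hat R_k$. Along subsequences it satisfies (As1) and (As2), with limits that tend to $(H,\nu)$ as $\varepsilon\downarrow0$. By Theorem~\ref{th:cor} and the continuity of $V_k$, the local worst-case error of $\hat R_k$ tends to $V_k$. The same argument applies to $\hat R_\Omega$. Now let $k\to\infty$.

The lower bound is a bound on a Bayes risk.

\subsection{The prior}

Let $U$ be Haar distributed among orthogonal matrices fixing $u$, and put $\Sigma_U=U\Sigma_*U^T$. Under the \emph{reference law}, $Z$ has covariance $\Sigma_U$ given $U$. From now on $\Phi_0$, $b$ and $A$ are computed with $\Sigma_U$. Centerings, $\Var$ and $\Cov$ refer to the reference law.

Let $\xi(\beta,\tau)=u^T(S+\beta I+\tau\Sigma_U)^{-1}u$, let $F(\beta,\tau)$ be the centered version of $\sqrt N\,\xi/2$, and put $\Psi=\sqrt N\,\Phi_0$. At $(\alpha,0)$ we have $v_0^TSv_0=\xi+\alpha\partial_\beta\xi$ and $R_0=-\partial_\tau\xi$. Since $\Phi_0$ has mean $O(N^{-1})$,
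\[
\Psi\approx2\big[(1+\delta)^2(F+\alpha\partial_\beta F)+\partial_\tau F\big](\alpha,0).
\]
Fix $\varepsilon$ and a large $\beta_0$ with $2c\sup_N\|\Sigma_*\|^2/\beta_0<\varepsilon$. As an $L^2$-valued function, $F$ is holomorphic on the polydisc $|\beta-\beta_0|<\beta_0-\alpha/2$, $|\tau|<\alpha/(4\|\Sigma_*\|)$. By the Poincar\'e inequality it is bounded there, uniformly in $N$. So its Taylor series at $(\beta_0,0)$ converges at $(\alpha,0)$ together with its derivatives, uniformly in $N$. Each Taylor coefficient is in turn a uniform limit of forward differences.

Hence, given $\vartheta>0$, there are finitely many $\beta_j\ge\beta_0$, $\tau_j\ge0$ and $w_j\in\mathbb R$, independent of $N$, such that
\begin{equation}\label{eq:score}
\Delta=\sum_jw_jF_j,\qquad F_j=F(\beta_j,\tau_j),\qquad \limsup_N\Var(\Delta-\Psi)\le\vartheta .
\end{equation}

Draw $\theta$ with density proportional to $\cos^2(\pi\theta/2\theta_0)$ on $[-\theta_0,\theta_0]$, and put $h_j=\theta_0|w_j|+\theta w_j\ge0$. Let $W_j=\beta_jI+\tau_j\Sigma_U$. The true covariance matrix is
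\[
\Sigma=(\Sigma_U^{-1}+GG^T)^{-1},
\]
where, given $(U,\theta)$, the columns $g_j$ of $G$ have joint density proportional to
\[
(\det\Sigma)^{N/2}\exp\sum_j\Big(-\frac N2g_j^TW_jg_j+N^{3/4}\sqrt{h_j}\,u^Tg_j\Big).
\]
The determinant cancels the one in the likelihood, so the integral over $G$ is Gaussian. Put $Q_j=(S+W_j)^{-1}$ and $v_j=Q_ju$. We obtain two exact facts.
\begin{enumerate}
\item Given $(U,\theta,Z)$, the $g_j$ are independent with laws $\mathcal N(N^{-1/4}\sqrt{h_j}\,v_j,\ Q_j/N)$.
\item Given $\theta$, the density of $(U,Z)$ relative to the reference law is proportional to $\exp(\Lambda+\theta\Delta)$. Here $\Lambda$ is the centered version of $\sum_j(\theta_0|w_j|F_j+\frac12\log\det Q_j)$.
\end{enumerate}
The normalizing constants do not depend on $U$, because $Uu=u$.

As functions of the underlying standard Gaussian entries, $\Lambda$ and $\Delta$ have bounded gradients and Hessians of norm $O(N^{-1/2})$. They are thus uniformly sub-Gaussian, and the density in 2) is bounded in every $L^p$. All earlier $O(\cdot)$ and $o(\cdot)$ estimates therefore persist under the Bayes law. So does Lemma~\ref{lem:haar}, whose proof uses only such estimates and invariance under $Z\mapsto Z\mathsf O$.

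By 1), $G^TG=\operatorname{diag}(\av{Q_j})+O(N^{-1/2})$. Also $0\le\Sigma_U-\Sigma\le\Sigma_UGG^T\Sigma_U$. Hence $\Sigma\in\cU_\varepsilon$ except with probability $O(N^{-2})$. The target is bounded, so estimators may be taken bounded. It follows that
\[
\mathcal M_N(\varepsilon)\ge N\E\,\mathcal E^2-o(1),\qquad \mathcal E=v^T(\E[\Sigma|Z]-\Sigma)v,
\]
where $\E$ now refers to the Bayes law. By sufficiency, $\E[\Sigma|Z]$ depends only on $S$ and is therefore fixed. We bound separately the two terms of
\begin{equation}\label{eq:split}
\E\,\mathcal E^2=\E(\E_{\mathsf O}\mathcal E)^2+\E\Var_{\mathsf O}\mathcal E .
\end{equation}

\subsection{The first term}

Let $\delta_j$ be the reference mean of $\av{\Sigma_UQ_j}$. By 1),
\[
G^T\Sigma_UG\approx\operatorname{diag}(\delta_j),\qquad N^{1/4}g_j^T\Sigma_Uv\approx\sqrt{h_j}\,v_j^T\Sigma_Uv .
\]
By Lemma~\ref{lem:haar}, $v_j^T\Sigma_Uv\approx v_j^T\Sigma_Uv_0$. The Woodbury formula then gives
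\[
\sqrt N\,v^T(\Sigma_U-\Sigma)v\approx\sum_jh_j\frac{(v_j^T\Sigma_Uv_0)^2}{1+\delta_j}.
\]
On the other hand, \eqref{eq:ibp} and \eqref{eq:res} give $\Cov(F_j,\Psi)\approx-(v_j^T\Sigma_Uv_0)(v_j^TZe_0)$. Equation \eqref{eq:star} with $f=v_j$ gives $(1+\delta_j)v_j^TZe_0\approx v_j^T\Sigma_Uv_0$. So the last sum is $-\sum_jh_j\Cov(F_j,\Psi)+o(1)$, and
\[
\sqrt N\,\E_{\mathsf O}\mathcal E\approx\zeta(U,Z)-\theta\Cov(\Delta,\Psi)
\]
for some function $\zeta$ that does not involve $\theta$.

The Fisher information $\mathcal I(\theta)$ of the family in 2) is the variance of $\Delta$ under that family. To evaluate it we use \cite[Theorem 2.2]{Ch}. It states that a $C^2$ function $f$ of a standard Gaussian vector, with finite fourth moment, is within total variation distance
\[
2\sqrt5\,(\E|\nabla f|^4)^{1/4}(\E\|\nabla^2f\|^4)^{1/4}/\Var f
\]
of the normal law with the same mean and variance. Applied to linear combinations, it shows that every subsequential limit of $(\Lambda,\Delta)$ under the reference law is Gaussian. Exponential tilting does not change a Gaussian covariance, and all exponential moments are bounded. Hence $\mathcal I(\theta)-\Var\Delta\to0$, uniformly for $|\theta|\le\theta_0$.

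For our prior, the van Trees inequality \cite{GL} bounds the Bayes mean squared error of any estimator of $\theta$ below by $1/(\E\,\mathcal I(\theta)+\pi^2/\theta_0^2)$. Therefore
\begin{equation}\label{eq:first}
N\,\E(\E_{\mathsf O}\mathcal E)^2\ge\frac{\Cov(\Delta,\Psi)^2}{\Var\Delta+\pi^2/\theta_0^2}-o(1).
\end{equation}
Since $\Var\Psi\to V_*$, \eqref{eq:score} makes the right side arbitrarily close to $V_*$ when $\vartheta$ is small and $\theta_0$ is large. This proves the lower bound $V_*$. It also settles the case $\chi=0$, where $V_\infty=V_*$.

\subsection{What the sample reveals about the eigenvectors}

Assume (As3). We begin with a reduction. For a finite partition into intervals $I$ whose endpoints are not atoms of $H$,
\[
\sum_I(\nu_M(I)-nH_M(I))_+\to\sum_I(\nu(I)-nH(I))_+\le\epsilon_n:=(\nu-nH)_+(\mathbb R),
\]
and $\epsilon_n\to0$ as $n\to\infty$. Round the eigenvalues of $\Sigma_*$ along such partitions, with mesh tending to zero slowly enough. This changes $\Sigma_*$ by $o(1)$ in norm, which does not affect the theorem. We may thus assume that $\limsup_N(\nu_M-nH_M)_+(\mathbb R)\le\epsilon_n$ for every integer $n$.

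Let $X$ be an orthogonally equivariant function of $(S,\Sigma_U)$ with $0\le X\le KI$. Its reference mean given $U$ commutes with every orthogonal matrix commuting with $\Sigma_U$, so it is a function of $\Sigma_U$. Under the reference law we get
\begin{equation}\label{eq:dom}
\E\,u^TXu\le n\,\E\tr X/M+K\epsilon_n+o(1).
\end{equation}
Thus $u^TXu$ is small in mean whenever $\av X$ is. Smallness of bounded quantities carries over to the Bayes law.

Let $\cK\subset\mathcal B$ be a finite union of compact intervals. Divide it into intervals $I$ with midpoints $\lambda_I$ and lengths between $\ell/2$ and $\ell$. Let $\Pi_I$ be the corresponding spectral projections of $S$, and let $\Pi=\sum_I\Pi_I$. The centering in the next lemma follows the idea of regular observables in eigenstate thermalization \cite{CEHS}.

\begin{lemma}\label{lem:pinch}
Let $f(x)=x$ or $f(x)=1/x$. There are uniformly bounded constants $f_I$ such that
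\[
\lim_{\ell\downarrow0}\limsup_N\sum_I\E\av{(\Pi_I(f(\Sigma_U)-f_I)\Pi_I)^2}=0 .
\]
\end{lemma}
\begin{IEEEproof}
It suffices to work under the reference law. Let $\varphi$ be $f$ minus a constant, and put $F=\varphi(\Sigma_U)$, $G_i=(S-z_iI)^{-1}$ and $M_i=-z_i^{-1}(I+s(z_i)\Sigma_U)^{-1}$. For $z_1,z_2<0$, evaluating $\cD(M_1FG_2FG_1Z)/N$ and using Lemma~\ref{lem:tr} gives
\[
\av{FG_2FG_1}\approx\av{F^2M_1M_2}+\av{FG_1SG_2}\av{F\Sigma_UM_1M_2},
\]
where
\[
\av{FG_1SG_2}\approx\frac{\psi(z_1)-\psi(z_2)}{z_1-z_2},\qquad \psi(z)=-c\int\frac{\varphi(x)\,dH(x)}{1+s(z)x}.
\]
By Vitali's theorem these limits extend to all $z_1,z_2\notin[0,\infty)$.

In the closed upper half-plane near $\cK$, $\operatorname{Im}s$ is bounded below. There the $M_i$ are bounded and $\psi$ is uniformly continuous. Take $z=\lambda_I+\mathrm i\ell$. Let $f_I$ be the average of $f$ under the measure $x|1+s(z)x|^{-2}dH(x)$, and let $\varphi=f-f_I$. Then $\psi(z)$ is real, so the divided difference vanishes at $(z,\bar z)$. At $(z,z)$ it equals $\psi'(z)$, which is $o(1/\ell)$ by Cauchy's estimate and uniform continuity.

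With $Y=\operatorname{Im}(S-zI)^{-1}$, it follows that $\lim_N\E\av{FYFY}=o(1/\ell)$, uniformly in $I$. Since $\Pi_I\le2\ell Y$, the summand indexed by $I$ is $o(\ell)$. There are $O(1/\ell)$ summands.
\end{IEEEproof}

\begin{lemma}\label{lem:rot}
Let a bar denote conditional expectation given $(Z,\theta)$. The mean squared distances from $\bar b$ to $\mathcal V_k$ and from $\bar A$ to $\mathcal W_k$ tend to zero as $N\to\infty$ and then $k\to\infty$.
\end{lemma}
\begin{IEEEproof}
\emph{Reduction.} Put $y=\Sigma_Uv_0$, so that $\bar b=Be_0-J^T\bar y$ and $\bar A=B^2-J^T\bar\Sigma_UJ$. By enlarging $\cK$ we can make $\av{J^T(I-\Pi)J}$ as small as we wish. By \eqref{eq:dom}, the same is true of $J^T(I-\Pi)y$.

Fix $\cK$. For fixed $\ell$, each $\Pi_I$ is approximated in mean square by polynomials $p(Q_0)$, and each unit vector $u_I=\Pi_Iu/|\Pi_Iu|$ is approximated by vectors $p(Q_0)u$. This holds because $\mu$ and $\hat\nu$ have positive continuous densities near $\cK$. By \eqref{eq:B}, $J^Tp(Q_0)u\in\mathcal V_k$ and $J^Tp(Q_0)J\in\mathcal W_k$ for large $k$.

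Put $\Pi_I'=\Pi_I-u_Iu_I^T$ and $\Pi'=\sum_I\Pi_I'$. It now suffices to prove two statements in mean square, as $N\to\infty$ and then $\ell\downarrow0$:
\begin{itemize}
\item[(a)] $\Pi\bar\Sigma_U$ is close to a linear combination of the $\Pi_I$ with bounded coefficients;
\item[(b)] $\Pi'\bar y\to0$.
\end{itemize}

\emph{Integration by parts in the posterior.} Let $P=\Sigma_U^{-1}$. The posterior density of $U$ with respect to Haar measure is proportional to $\exp(-\frac N2\tr(SP)+\Lambda+\theta\Delta)$. Rotations of the range of $\Pi_I'$ fix $u$, so they preserve Haar measure. Let $Y$ be a bounded vector or matrix function of $U$ that is \emph{equivariant}: multiplying $U$ on the left by such a rotation multiplies $Y$ on the left by it.

Let $f_1,\dots,f_n$ be an orthonormal basis of the range of $\Pi_I'$. Along the generator $X=f_if_j^T-f_jf_i^T$, the derivative of $f_i^TY$ is $f_j^TY$, and that of $-\frac N2\tr(SP)$ is $-Nf_j^T[P,S]f_i$. The derivative of $\Lambda+\theta\Delta$ is $\tr(XW)$ for a matrix $W$ with $\|W\|\le K\sqrt N$. Integrating by parts and summing over $i\ne j$ gives
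\begin{equation}\label{eq:post}
\frac{n-1}{N}\,\Pi_I'\bar Y=\E\big[\Pi_I'\big([P_I,S_I]+O(N^{-1/2})\big)\Pi_I'Y\,\big|\,Z,\theta\big].
\end{equation}
Here $S_I=(S-\lambda_I)\Pi_I$, and $P_I$ is the block $\Pi_IP\Pi_I$ centered as in Lemma~\ref{lem:pinch}. We have $\|S_I\|\le\ell$. With probability tending to one, $(n-1)/N\ge\ell/K$ for all $I$, where $K$ depends on $\cK$ but not on $\ell$. Put $X_\ell=\ell^{-1}\sum_I[P_I,S_I]$. Then $\|X_\ell\|\le K$, and $\E\av{X_\ell^TX_\ell}\to0$ by Lemma~\ref{lem:pinch}.

\emph{Proof of (a).} Lemma~\ref{lem:pinch} handles the diagonal blocks $\Pi_I\Sigma_U\Pi_I$. The matrix $Y_I=\Sigma_U(I-\Pi_I)$ is equivariant. By \eqref{eq:post},
\[
\sum_I\E\av{\bar Y_I^T\Pi_I'\bar Y_I}\le K\,\E\av{X_\ell^TX_\ell}+o(1).
\]
The rank-one differences $\Pi_I-\Pi_I'$ are negligible as $N\to\infty$.

\emph{Proof of (b).} Pass to a subsequence along which the means of all the inner products $y^TQ_0^ju$ converge. The projection of $y$ on $\operatorname{span}\{Q_0^ju:j\le i\}$ is then $\phi_i(S)u+o(1)$, where $\phi_i(S)$ is a polynomial in $Q_0$ with constant coefficients. Its squared norm has a limit $\rho_i$, and $\rho_i\uparrow\rho_\infty<\infty$. Put $y_i=y-\phi_i(S)u$. Since the $u_I$ are approximated by vectors $p(Q_0)u$, for every $\ell$ we have
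\[
\limsup_N\E|(\Pi-\Pi')y_i|^2\le\rho_\infty-\rho_i .
\]
Let $\tilde y$ be obtained from $y_i=(\Sigma_U(S+\alpha I)^{-1}-\phi_i(S))u$ by replacing $S$ with $S-\sum_IS_I$. Any function of this matrix maps $u$ to a vector annihilated by $\Pi'$. Therefore $\tilde y$ is equivariant for every $I$. Moreover $|\tilde y-y_i|\le K_i\ell$ and $|\Pi'(\tilde y-y)|\le K\ell$. By \eqref{eq:post},
\begin{align*}
\E|\Pi'\bar y|^2&\le K\,\E|X_\ell\Pi'\tilde y|^2+K\ell^2+o(1)\\
&\le K\,\E|X_\ell y_i|^2+K(\rho_\infty-\rho_i)+K_i\ell^2+o(1),
\end{align*}
where $K$ depends on neither $i$ nor $\ell$. By \eqref{eq:dom}, the first term on the last line vanishes as $\ell\downarrow0$ for each $i$. Letting $i\to\infty$ proves (b).
\end{IEEEproof}

\subsection{The second term}

Let $W=\E[\Sigma|Z]-\Sigma$. Since $v=v_0+J\eta$,
\[
\mathcal E=v_0^TWv_0+2f^T\eta+\eta^TC\eta,\qquad f=J^TWv_0,\quad C=J^TWJ,
\]
and $f$ and $C$ are fixed. The matrix $\Sigma_U-\Sigma$ has bounded rank and norm, and $(\Sigma_U-\Sigma)v_0=O(N^{-1/4})$ by 1). Hence $f\approx b-\E[b|Z]$, and $C$ differs from $A-\E[A|Z]$ by $o(1)$ in the norm $\av{X^TX}^{1/2}$.

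By Lemma~\ref{lem:mom}, the scalars $b^Te_0$, $\av A$ and $\av{AB}$ tend to constants. So $f^Te_0$, $\av C$ and $\av{BC}$ are $o(1)$. In particular, the term $\av C|\eta|^2$ has variance $o(1/N)$ under $\E_{\mathsf O}$. Lemma~\ref{lem:haar}, applied to the traceless part of $C$, gives
\[
N\,\E\Var_{\mathsf O}\mathcal E=4\sigma\,\E|b-\E[b|Z]|^2+2\sigma^2\,\E\av{(A-\E[A|Z])^2}+o(1).
\]
Conditioning on $\theta$ as well can only decrease the two expectations on the right. By Lemma~\ref{lem:rot}, $\bar b$ and $\bar A$ are arbitrarily close to $\mathcal V_k$ and $\mathcal W_k$ for large $k$. By \eqref{eq:dist}, the squared distances from $b$ and $A$ to these spaces tend to $p_k'$ and $q_k'$. The triangle inequality and \eqref{eq:Vk} therefore give
\[
\liminf_NN\,\E\Var_{\mathsf O}\mathcal E\ \ge\ \lim_k\,(4\sigma p_k'+2\sigma^2q_k')=V_\infty-V_* .
\]
This holds for every choice of $\vartheta$ and $\theta_0$. Together with \eqref{eq:split} and \eqref{eq:first}, it gives $\liminf_N\mathcal M_N(\varepsilon)\ge V_\infty$ for every small $\varepsilon>0$, which completes the proof.

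\end{document}
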